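\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\LP}{F_{\mathrm{LP}}}

\title{The label complexity of certifying budgeted document selection:
a sharp threshold at the greedy ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An untrusted pilot selects $B$ of $K$ documentary fragments, and an auditor
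buys query--fragment relevance labels to certify that the expected coverage
of the selection is close to optimal. Uniform confidence bounds do this
with order $KB\log(K/B)$ labels, enough to solve the selection problem
again. We show that the cost of certification has a sharp threshold at
$\gamma_B=1-(1-1/B)^B$. A greedy selection can be certified at ratio
$\gamma_B$, with additive error $\eps$ and confidence $1-\alpha$, from
$\Theta(K\eps^{-2}\log(1/\alpha))$ labels, whatever the budget. Finding a
selection of any constant ratio takes $\Omega(KB)$ labels when $K/B$ is
large. Certifying any fixed ratio above $\gamma_B$ then also takes
$\Omega(KB)$ labels, and $\Theta(KB\log K)$ when $K\ge B^{10}$, even if the
selection is exactly optimal and the audit is fully adaptive. On every
instance, a constant number of labels per fragment suffices, with suitable
pilot advice, to certify regret up to the integrality gap of the linear
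relaxation.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62L10, 62C20;
secondary 62G15, 68P20, 90C27.

%% =====================================================================
\section{Introduction}\label{sec:intro}
%% =====================================================================

A knowledge base of $B$ fragments has been chosen from a corpus of $K$. An
auditor who took no part in the choice must certify that it covers future
queries nearly as well as the best choice would. Fresh queries are cheap,
but each relevance label for a query--fragment pair has to be paid for.
\citet{Serdyukova26} formulated this problem and gave distribution-free
confidence bounds for the coverage regret. Those bounds control all retained
competitors simultaneously, and each audited query must be labeled well
enough to evaluate every one of them. Without further structure, radius
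$\eps$ then takes order $KB\eps^{-2}\log(K/B)$ labels. With that many labels
the auditor could ignore the pilot and select a nearly optimal set directly.
This paper asks when checking a selection is cheaper than making one.

The constant in the answer is familiar from optimization. Greedy selection
attains the fraction $\gamma_B=1-(1-1/B)^B$ of the optimum
\citep{CFN77,NWF78}. The limit $1-1/e$ cannot be beaten in polynomial time
unless $\mathrm P=\mathrm{NP}$ \citep{Feige98}, nor, for general submodular
functions, with polynomially many value queries \citep{NW78}. Neither
barrier applies to our auditor, who has unlimited computing power and can
learn the objective from polynomially many labels. Instance-specific upper
bounds on the optimum are also well studied, but they assume exact function
values \citep{BQS21} or fully observed samples \citep{Tang18}.

Checking the work of an untrusted learner is the subject of PAC verification
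\citep{GRSY21}. \citet{NgoKim26} certify a statistical-query algorithm by
re-estimating its queries in one batch. Applied to greedy selection, their
scheme uses order $B^2\eps^{-2}\log K$ fully labeled queries. Adaptive
sampling has been used to find good sets \citep{Singla16,Tiwari20}, and
\citet{SJR16} prove lower bounds for identifying the best set of dependent
arms when $B$ arms are observed per round. \citet{Indyk18} study
sublinear-time set cover, including the verification of an exact cover. For
$B=1$ our problem is a form of best-arm identification, whose complexity is
$K\eps^{-2}\log(1/\alpha)$ \citep{EMM06,MT04}. We know of no earlier
coverage certificate whose label cost is independent of $B$.

We prove three things. First, the single-arm rate
$K\eps^{-2}\log(1/\alpha)$ suffices to certify a greedy selection at ratio
$\gamma_B$ for every budget, and this rate is optimal
(Theorem~\ref{th:greedy}). The auditor needs only the order in which the
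fragments were chosen. Second, on every instance a pilot can supply advice
with which $O(K\eps^{-5}\log(1/\alpha))$ labels certify the regret up to
$\eps$ plus the integrality gap of the linear relaxation
(Theorem~\ref{th:lp}). Both certificates remain valid when the pilot is
wrong. Third, the cost jumps from order $K$ to at least order $KB$ as soon
as the certified ratio exceeds $\gamma_B$ (Theorem~\ref{th:threshold}). For
large corpora, labeling every pair is then optimal up to a constant, and the
same holds for additive regret (Theorem~\ref{th:regret}). Selection costs
order $KB$ at every constant ratio (Proposition~\ref{prop:selection}), so an
audit saves a factor $B$ below the threshold and at most a logarithm above
it.

The upper bounds combine a sequential test, which avoids a union bound over
fragments, with the observation that a greedy order makes each marginal gain
cheap to sample. The lower bounds hide a better selection in dependence
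between fragments that adaptive labeling cannot locate. The factor
$\log(K/B)$ above the threshold is proved necessary only for $K\ge B^{10}$.

%% =====================================================================
\section{Statistical model, audit problem, and notation}\label{sec:model}
%% =====================================================================

\subsection{Coverage and greedy lists}

Throughout, $2\le B\le K/2$ are integers, $[K]=\{1,\ldots,K\}$, and
logarithms are natural. A random query $Q$ has relevance vector
$(r_j(Q))_{j\in[K]}\in[0,1]^K$, whose law $P$ is arbitrary and unknown. Put
\[
 F(S)=\EE\max_{j\in S}r_j(Q),\qquad
 F^\star=\max_{|S|\le B}F(S),\qquad R_B(S)=F^\star-F(S),
\]
with $F(\varnothing)=0$, and write $F(j\mid S)=F(S\cup\{j\})-F(S)$. The
numbers $\gamma_B=1-(1-1/B)^B$ decrease from $\gamma_2=3/4$ to $1-1/e$.

Attach to each query an independent uniform variable $U\in(0,1)$ and set
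$X_j=\ind\{r_j(Q)>U\}$. One label determines $X_j$. We call $j$
\emph{relevant} if $X_j=1$, and say that $S$ \emph{covers} the query if it
contains a relevant fragment and \emph{misses} it otherwise. Then
\[
 F(S)=\PP\{S\text{ covers}\},\qquad
 F(j\mid S)=\PP\{X_j=1,\ S\text{ misses}\}.
\]

A \emph{list} is a sequence $s_1,\ldots,s_B$ of distinct fragments, with
prefixes $S_t=\{s_1,\ldots,s_t\}$ and selection $\wh S=S_B$. It is
\emph{$\eta$-greedy} if
\begin{equation}\label{eq:greedy}
 F(j\mid S_t)\le F(S_{t+1})-F(S_t)+\eta/B
 \qquad(j\in[K],\ 0\le t<B),
\end{equation}
and \emph{greedy} if this holds with $\eta=0$.

\subsection{Adaptive audits}

An audit has access to iid queries $Q_1,Q_2,\ldots$, independent of the
pilot. At each step it names a pair $(i,j)$ and receives the label
$r_j(Q_i)$. It may randomize, return to earlier queries, and stop at any
time. It learns about the queries only through these labels. We condition on
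the pilot output and treat it as fixed.

\begin{definition}[Label complexity of certification]\label{def:audit}
Let $0<\eps<\gamma\le1$ and $0<\alpha\le1/4$. A
$(\gamma,\eps,\alpha)$-\emph{audit} receives a list and accepts or rejects
it. For every $P$ and every list it must satisfy two conditions.
\begin{itemize}
\item[] \emph{Validity.} If $F(\wh S)<\gamma F^\star-\eps$, it accepts with
probability at most $\alpha$.
\item[] \emph{Power.} If the list is greedy and
$F(\wh S)\ge\gamma F^\star$, it accepts with probability at least
$1-\alpha$.
\end{itemize}
The \emph{label complexity} $N^\star(\gamma,\eps,\alpha)$ is the infimum,
over such audits, of the worst-case expected number of labels.
\end{definition}

Validity is required of all lists, so the auditor never assumes that the
pilot was greedy. The case $\gamma=1$ includes regret certificates. Suppose
that $\ov R$ is a level-$(1-\alpha)$ upper confidence bound for $R_B(\wh S)$,
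and that $\ov R\le\eps$ with probability at least $1-\alpha$ when $\wh S$ is
optimal. Then accepting when $\ov R\le\eps$ is a $(1,\eps,\alpha)$-audit. If
validity relies on pilot labels, as it does after pilot screening, those
labels count toward the cost.

%% =====================================================================
\section{A sequential certificate for dual bounds}\label{sec:dual}
%% =====================================================================

We begin with a one-sided random-walk test. Tests of this kind have been
used to search for a biased coin \citep{MTN13,CK14}. In the version below,
the error exponent is linear in the excess bias. The exponents of different
fragments therefore add up to the quantity that matters for coverage.

\begin{lemma}[Ruin inequality]\label{lem:ruin}
Let $Y_1,Y_2,\ldots$ be iid Bernoulli$(\mu)$, let $\theta,z>0$, and set
\[
 Z_n=z-n+\theta^{-1}\sum_{i=1}^nY_i,\qquad T=\inf\{n:Z_n\le0\}.
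\]
Then $\PP\{T<\infty\}\le\exp\{-z(\mu-\theta)_+\}$. If $\mu<\theta$, then
$\EE T\le(z+1)/(1-\mu/\theta)$.
\end{lemma}
\begin{proof}
Suppose $\lambda=\mu-\theta>0$. Since $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, we
have $\mu(1-e^{-\lambda/\theta})\ge\mu\lambda/(\theta+\lambda)=\lambda$.
Hence
\[
 \EE e^{-\lambda(Z_1-Z_0)}
 =e^\lambda\{1-\mu(1-e^{-\lambda/\theta})\}\le e^\lambda(1-\lambda)\le1.
\]
Thus $e^{-\lambda Z_n}$ is a nonnegative supermartingale, and it reaches $1$
with probability at most $e^{-\lambda z}$. If $\mu<\theta$, Wald's identity
gives $-1\le\EE Z_{T\wedge n}=z-(1-\mu/\theta)\EE(T\wedge n)$. Let
$n\to\infty$.
\end{proof}

\begin{definition}[Residual rule]\label{def:rule}
A \emph{residual rule} is a randomized procedure that adaptively reads
$N_D\le K$ coordinates of $X=(X_j)$ and returns $D\in\{0,1\}$. Put
\[
 d=\PP\{D=0\},\quad \mu_j=\EE[X_jD],\quad
 V(D)=d+B\max_j\mu_j,\quad \kappa(D)=\max_j\EE[X_jN_D].
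\]
\end{definition}

The rule concedes that a query is covered when $D=0$. Splitting on the value
of $D$ gives the weak duality bound
\begin{equation}\label{eq:duality}
 F(S)\le d+\sum_{j\in S}\mu_j,\qquad\text{and hence}\qquad F^\star\le V(D).
\end{equation}
The quantity $\kappa(D)$ charges the rule only on queries to which a given
fragment is relevant. It can be much smaller than $\EE N_D$.

\begin{proposition}[Auditing a dual bound]\label{prop:dual}
Fix a residual rule $D$ and numbers $v\ge0$, $\kappa\ge1$, $0<\eps<1$ and
$0<\alpha\le1/4$. There is a test that always uses at most
$C\kappa K\eps^{-2}\log(1/\alpha)$ labels, with $C$ absolute, and has the
following properties for every $P$.
\begin{itemize}
\item[(i)] If $F^\star>v+\eps$, it accepts with probability at most $\alpha$.
\item[(ii)] If $V(D)\le v$ and $\kappa(D)\le\kappa$, it accepts with
probability at least $1-\alpha$.
\end{itemize}
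\end{proposition}
\begin{proof}
If $v\ge1$, accept. Otherwise it suffices to describe one round with
$O(\kappa K\eps^{-2})$ labels and error probability at most $1/5$, and to
take a majority of $O(\log(1/\alpha))$ independent rounds.

Run the rule on $\lceil54\eps^{-2}\rceil$ queries and let $\wh d$ be the
frequency of $D=0$. By Hoeffding's inequality, $|\wh d-d|\le\eps/6$ with
probability at least $0.9$. We condition on such a value of $\wh d$. Put
\[
 \theta=(v-\wh d+\eps/2)/B,\qquad z=7/\eps,
\]
and reject if $\theta\le0$. For $j=1,\ldots,K$ in turn, run the walk of
Lemma~\ref{lem:ruin} with $Y=X_jD$, using a fresh query at each step. To
evaluate $Y$, read $X_j$ and run the rule only if $X_j=1$. Accept if all $K$
walks are ruined within a total of $720\kappa K\eps^{-2}$ labels, and reject
otherwise.

In case (i), \eqref{eq:duality} gives
\[
 v+\eps<F^\star\le d+B\theta+\sum_{j=1}^K(\mu_j-\theta)_+
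 \le v+\frac{2\eps}3+\sum_{j=1}^K(\mu_j-\theta)_+.
\]
The walks are independent, so all are ruined with probability at most
$e^{-z\eps/3}<0.1$.

In case (ii), $B\mu_j+\eps/3\le B\theta\le3/2$ for every $j$. Therefore
$1-\mu_j/\theta\ge2\eps/9$, and each walk takes at most $36\eps^{-2}$ steps
in expectation. A step costs at most $1+\kappa(D)\le2\kappa$ labels in
expectation. By Wald's identity, ruining all the walks takes at most
$72\kappa K\eps^{-2}$ labels in expectation. By Markov's inequality the cap
is exceeded with probability at most $0.1$.
\end{proof}

\begin{remark}[Unequal storage costs]
Under a constraint $\sum_{j\in S}c_j\le B$, Proposition~\ref{prop:dual}
holds with $V(D)=d+B\max_j\mu_j/c_j$. Run walk $j$ with $\theta c_j$ in
place of $\theta$. The proof is otherwise unchanged.
\end{remark}

%% =====================================================================
\section{Budget-free certification of the greedy ratio}\label{sec:greedy}
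%% =====================================================================

To sample a marginal gain $F(j\mid S_t)$, one must check that $S_t$ misses
the query, which appears to cost $t$ labels. For a greedy list read in its
own order, the expected cost is constant. Indeed, summing \eqref{eq:greedy}
over $t$ gives
\begin{equation}\label{eq:telescope}
 \sum_{t=0}^{B-1}\PP\{X_j=1,\ S_t\text{ misses}\}
 \le F(\wh S)+\eta\le1+\eta\qquad(j\in[K]).
\end{equation}
We combine this bound with the weights from the classical analysis of the
greedy algorithm \citep{NWF78}.

\begin{lemma}[The greedy residual rule]\label{lem:greedy-rule}
Let $\omega_t=B^{-1}(1-1/B)^{B-1-t}$ for $0\le t<B$, so that
$\sum_t\omega_t=\gamma_B$. Given a list, draw $t$ with probability
$\omega_t/\gamma_B$ and read $X_{s_1},\ldots,X_{s_t}$ in order. Stop with
$D=0$ at the first relevant fragment, and return $D=1$ if there is none. If
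the list is $\eta$-greedy, then
\[
 \gamma_BV(D)\le F(\wh S)+\eta,\qquad \kappa(D)\le1+\eta.
\]
\end{lemma}
\begin{proof}
We have $\gamma_Bd=\sum_t\omega_tF(S_t)$ and
$\gamma_B\mu_j=\sum_t\omega_tF(j\mid S_t)$. By \eqref{eq:greedy},
\[
 \gamma_BV(D)\le\eta+\sum_{t=0}^{B-1}\Bigl(1-\frac1B\Bigr)^{B-1-t}
 \Bigl\{F(S_{t+1})-\Bigl(1-\frac1B\Bigr)F(S_t)\Bigr\}=\eta+F(\wh S).
\]
The rule reads $X_{s_{t+1}}$ only if $S_t$ misses, so \eqref{eq:telescope}
bounds $\EE[X_jN_D]$.
\end{proof}

\begin{theorem}[Label complexity at the greedy ratio]\label{th:greedy}
There are absolute constants $c,C>0$ with the following properties. For
$0<\eps<\gamma_B$ and $0<\alpha\le1/4$, there is a
$(\gamma_B,\eps,\alpha)$-audit that always uses at most
$CK\eps^{-2}\log(1/\alpha)$ labels and accepts every $(\eps/6)$-greedy list
with probability at least $1-\alpha$. If $\eps\le1/20$, then
\[
 cK\eps^{-2}\log(1/\alpha)\le N^\star(\gamma_B,\eps,\alpha)
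 \le CK\eps^{-2}\log(1/\alpha).
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} With $O(B\eps^{-2}\log(1/\alpha))$ labels, compute an
empirical mean $\wh F$ such that $|\wh F-F(\wh S)|\le\eps/6$ with
probability at least $1-\alpha/2$. Condition on such a value. Apply
Proposition~\ref{prop:dual} to the rule of Lemma~\ref{lem:greedy-rule}, with
$v=(\wh F+\eps/3)/\gamma_B$, $\kappa=2$, tolerance $\eps/2$ and level
$\alpha/2$. If the list is $(\eps/6)$-greedy, then $V(D)\le v$ and
$\kappa(D)\le2$. If $F(\wh S)<\gamma_BF^\star-\eps$, then
$\gamma_BF^\star>\gamma_Bv+\eps/2$, so $F^\star>v+\eps/2$.

\emph{Lower bound.} Besides the $B$ listed fragments, form
$\lfloor K/B\rfloor-1\ge K/(3B)$ blocks of $B$ fragments. Here and in later
constructions, relevance is binary and unused fragments are never relevant.
Define $P_0$ as follows. With probability $1/2$ the listed fragments are iid
Bernoulli$(1/B)$, and otherwise none of them is relevant. If the list covers
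the query, all blocks are \emph{active}. If not, each block is active
independently with probability
\[
 \beta=(1-\gamma_B)/(2-\gamma_B)\in[0.2,0.27].
\]
Each active block contains exactly one relevant fragment, chosen uniformly
and independently. Inactive blocks contain none.

A block is active with probability $\gamma_B/2+(1-\gamma_B/2)\beta=1/2$.
Hence every block fragment, and every listed fragment outside $S_t$, has
marginal gain $\{1/2-F(S_t)\}/B$ over $S_t$. The list is therefore greedy,
with $F(\wh S)=\gamma_B/2$. By Lemma~\ref{lem:greedy-rule} and
\eqref{eq:duality}, the power condition applies under $P_0$.

Let $P_b$ be obtained by raising $\beta$ to $\beta'=\beta+4\eps\le1/2$ in
block $b$. This leaves $F(\wh S)$ unchanged and gives block $b$ coverage
$1/2+4\eps(1-\gamma_B/2)$. Since $4\gamma_B(1-\gamma_B/2)>1$, the validity
condition applies under $P_b$.

Reveal the listed coordinates of all queries for free. A label then has the
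same conditional law under $P_0$ and $P_b$ unless it is a new label in block
$b$, the list misses the query, and the $k<B$ earlier labels for that query
and block were zero. In that case its success probabilities are
$\beta/(B-k\beta)$ and $\beta'/(B-k\beta')$. Both lie in $[1/(5B),1/B]$, and
they differ by at most $16\eps/B$. The Kullback--Leibler divergence between
Bernoulli$(x)$ and Bernoulli$(y)$ is at most $(x-y)^2/\{y(1-y)\}$, which here
is at most $2560\eps^2/B$. Let $N_b$ count the labels in block $b$. The chain
rule and data processing give
\[
 \frac{2560\eps^2}{B}\,\EE_0N_b\ge(1-2\alpha)\log\frac{1-\alpha}\alpha.
\]
Summing over the blocks completes the proof.
\end{proof}

\begin{remark}[What the pilot must provide]
The only advice is the order of the selected fragments. Empirical greedy
selection is $(\eps/6)$-greedy whenever the pilot estimates every $F(S)$,
$|S|\le B$, within $\eps/(12B)$. The order may also come from old data or a
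surrogate relevance model. A poor order can cause rejection, but it cannot
affect validity or the label cap.
\end{remark}

%% =====================================================================
\section{Certified regret up to the integrality gap}\label{sec:lp}
%% =====================================================================

On a particular instance one would like to certify more than the worst-case
ratio. Consider the linear relaxation
\[
 \LP=\max_{x\in\Sigma}\EE\min(1,x\cdot X),\qquad
 \Sigma=\Bigl\{x\in[0,\infty)^K:\sum_jx_j=B\Bigr\}.
\]
It satisfies $\gamma_B\LP\le F^\star\le\LP$ \citep[cf.][]{CFN77}. For the
first inequality, draw $B$ fragments independently from $x/B$ and use
$1-(1-y/B)^B\ge\gamma_B\min(1,y)$ for $0\le y\le B$. An optimal dual solution
may be expensive to evaluate from labels. The next lemma constructs a nearly
optimal one that is cheap.

\begin{lemma}[A cheap, nearly optimal residual rule]\label{lem:lp-rule}
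For every $P$ and $0<\eps<1$ there is a residual rule, specified by a list
and a vector $x\in\Sigma$, with $V(D)\le\LP+3\eps$ and
$\kappa(D)\le3\eps^{-3}$.
\end{lemma}
\begin{proof}
Take a greedy list, put $t_0=\lfloor\eps B\rfloor$, and let
$I=\ind\{S_{t_0}\text{ misses}\}$. The terms of \eqref{eq:telescope} are
nonincreasing in $t$, so
\begin{equation}\label{eq:prefix}
 \EE[X_jI]\le\frac1{t_0+1}\le\frac1{\eps B}\qquad(j\in[K]).
\end{equation}
Let $k=\lceil\eps^{-2}\rceil$. For $0\le y\le B$ define the polynomials
\[
 \psi(y)=\PP\{\mathrm{Bin}(kB,y/B)<k\},\qquad
 \Psi(y)=\int_0^y\psi(u)\,du.
\]
Choose $x\in\Sigma$ to maximize $G(x)=\EE[I\Psi(x\cdot X)]$, and write
$Y=x\cdot X$.

The rule reads $S_{t_0}$ in order and stops with $D=0$ at the first relevant
fragment. If there is none, it draws $kB$ fragments independently from $x/B$
and returns $D=1$ exactly when fewer than $k$ draws are relevant. By
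\eqref{eq:telescope} and \eqref{eq:prefix},
$\kappa(D)\le1+k/\eps\le3\eps^{-3}$.

Since $\PP\{D=1\mid X\}=I\psi(Y)$, we have $\mu_j=\partial_jG(x)$. At a
maximizer on $\Sigma$, every coordinate with $x_j>0$ has the largest partial
derivative. Thus $B\max_j\mu_j=\sum_jx_j\mu_j=\EE[IY\psi(Y)]$, and
\[
 V(D)=\EE\bigl[1-I+I\{1-\psi(Y)+Y\psi(Y)\}\bigr].
\]
Put $\Delta=|1-y|$. The difference $1-\psi(y)+y\psi(y)-\min(1,y)$ equals
$\Delta\{1-\psi(y)\}$ for $y\le1$ and $\Delta\psi(y)$ for $y>1$. If
$\Delta\le\eps$, it is at most $\eps$. Otherwise, since
$\mathrm{Bin}(kB,y/B)/k$ has mean $y$ and variance at most $(1+\Delta)/k$,
Chebyshev's inequality bounds it by $(1+\Delta)/(k\Delta)\le2\eps$. Therefore
\[
 V(D)\le\EE\min\{1,(x+\ind_{S_{t_0}})\cdot X\}+2\eps
 \le(1+t_0/B)\LP+2\eps\le\LP+3\eps.
\]
The middle step rescales $x+\ind_{S_{t_0}}$ into $\Sigma$.
\end{proof}

\begin{theorem}[Regret certificate with constant cost per fragment]
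\label{th:lp}
Let $0<\eps<1$ and $0<\alpha\le1/4$. There is an audit that receives a set
$\wh S$ of size at most $B$ and advice $(D,v)$, always uses at most
$CK\eps^{-5}\log(1/\alpha)$ labels with $C$ absolute, and returns a number
$\ov R$ with the following properties.
\begin{itemize}
\item[(i)] For every $P$, $\wh S$ and advice,
$\PP\{R_B(\wh S)\le\ov R\}\ge1-\alpha$.
\item[(ii)] For every $P$ there is advice such that, for every $\wh S$,
\[
 \PP\bigl\{\ov R\le R_B(\wh S)+(\LP-F^\star)+\eps\bigr\}\ge1-\alpha.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $\eps'=\eps/6$. Compute $\wh F$ with $|\wh F-F(\wh S)|\le\eps'$ outside
an event of probability $\alpha/2$. Apply Proposition~\ref{prop:dual} to
$(D,v)$ with $\kappa=3(\eps')^{-3}$, tolerance $\eps'$ and level $\alpha/2$.
Return $\ov R=v-\wh F+2\eps'$ on acceptance and $\ov R=1$ otherwise.

If $F^\star\le v+\eps'$ and $\wh F$ is accurate, both possible outputs are at
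least $R_B(\wh S)$. If $F^\star>v+\eps'$, the output is $1$ with probability
at least $1-\alpha/2$. This proves (i). For (ii), take $D$ from
Lemma~\ref{lem:lp-rule} at accuracy $\eps'$, and $v=\LP+3\eps'$. With
probability at least $1-\alpha$, the test accepts and
$\ov R\le\LP-F(\wh S)+6\eps'$.
\end{proof}

%% =====================================================================
\section{A lower bound beyond the greedy ratio}\label{sec:blocks}
%% =====================================================================

The lower bounds of this section and the next require power at only one law,
under which the selection is exactly optimal. The audit may be designed with
full knowledge of that law. The bounds therefore also apply to audits that
receive arbitrary untrusted advice: fix the advice that would be sent under
that law and build it into the audit.

\begin{definition}[Cost of a coverage gap]\label{def:gap}
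The gap $(f_0,f_1)$ \emph{costs at least $N$ labels} if there are a list, a
law $P_0$ and a finite family $\mathcal P_1$ of laws such that:
\begin{itemize}
\item[(i)] under $P_0$, the list is greedy and $F(\wh S)=F^\star=f_0$;
\item[(ii)] under every law in $\mathcal P_1$, $F(\wh S)=f_0$ and
$F^\star\ge f_1$;
\item[(iii)] any audit that accepts with probability at least $3/4$ under
$P_0$, and at most $1/4$ under every law in $\mathcal P_1$, uses at least $N$
labels in expectation under $P_0$.
\end{itemize}
\end{definition}

The first construction plants a pairwise independent constraint system.
Pairwise independence is a standard source of hardness of approximation
\citep{AM09}, and planted linear constraints underlie the query lower bounds
of \citet{BOT02}. See \citet{Yoshida11} for a related link between linear
relaxations and sublinear algorithms.

\begin{proposition}[Hidden block]\label{prop:blocks}
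Let $q\ge3$ be prime, $0<\rho\le1$ and $K\ge2qB$. The gap
\[
 f_0=\gamma_q,\qquad f_1=(1-\rho)\gamma_q+\rho(1-q^{-1}+q^{-2})
\]
costs at least $c_qKB\rho^{-2}$ labels, where $c_q>0$ depends only on $q$.
\end{proposition}
\begin{proof}
\emph{Construction.} Form $M=\lfloor K/(qB)\rfloor\ge2$ blocks, each a copy
of $[B]\times\ZZ_q$. We call $g$ the \emph{group} of the fragment $(g,a)$.
Under $P_0$, a query draws independently in each block a \emph{pattern}
$((g_l,a_l))_{l\in\ZZ_q}$ of $q$ iid uniform fragments. These are the
relevant fragments. A set with $n_b$ fragments in block $b$, where
$\sum_bn_b\le B$, misses with probability
\[
 \prod_b\Bigl(1-\frac{n_b}{qB}\Bigr)^q
 \ge\Bigl(1-\frac{\sum_bn_b}{qB}\Bigr)^q,
\]
with equality if it lies in one block. Take any list in block $1$. Each of
its prefixes is optimal for its size, which gives
Definition~\ref{def:gap}(i).

For $b\ge2$ and $\sigma\in\ZZ_q^B$, define $P_{b,\sigma}$ by changing only
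block $b$. The groups $g_l$ are still iid uniform. With probability $\rho$,
however, the values are
\[
 a_l=\sigma_{g_l}+y_0+ly_1\qquad(l\in\ZZ_q),
\]
where $y_0,y_1$ are fresh independent uniform elements of $\ZZ_q$. In that
case the set $\{(g,\sigma_g):g\in[B]\}$ covers unless $y_1=0\ne y_0$. Its
coverage is therefore $f_1$, which gives Definition~\ref{def:gap}(ii).

Fix $b$. A \emph{draw} $(l,g)$ returns a fresh pattern of block $b$,
conditioned on $g_l=g$. We reduce labels to draws and then show that few
draws are uninformative.

\emph{Step 1: simulating labels by draws.} For each query, keep the set $O$
of groups already declared absent from its pattern, until the whole pattern
has been generated. A request in a group of $O$ is answered by zero. Consider
a request in a new group $g$.

If $|O|<\lfloor B/2\rfloor$, then $g$ is present with conditional probability
\[
 1-\Bigl(1-\frac1{B-|O|}\Bigr)^q\le\frac{2q}B.
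\]
This probability is the same under $P_0$ and every $P_{b,\sigma}$, so a coin
toss decides the event. If $g$ is absent, add it to $O$ and answer zero. If
it is present, generate the pattern by rejection sampling: choose $l$
uniformly, make the draw $(l,g)$, and keep the result if it avoids $O$ and
$l$ is its first position with group $g$. The kept pattern has the correct
conditional law. Each attempt succeeds with probability at least
$2^{-q}/q$.

If $|O|=\lfloor B/2\rfloor$, make draws $(0,g')$ with $g'$ uniform until one
avoids $O$. Each attempt succeeds with probability at least $2^{-q}$. This
case occurs at most once per query, and only if the query receives at least
$B/2$ requests in the block.

The simulation is exact and does not depend on the underlying law. If $N_b$
labels are requested in block $b$, the expected number of draws is at most
\begin{equation}\label{eq:draws}
 A_q\,\EE N_b/B,\qquad A_q=(2q+2)q2^q.
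\end{equation}

\emph{Step 2: few draws are uninformative.} Let
$e_q(x)=\exp(2\pi\sqrt{-1}\,x/q)$, and let $\Xi$ be the set of nonzero
$\xi\in\ZZ_q^q$ with $\sum_l\xi_l=\sum_ll\xi_l=0$. Since $q$ is prime, every
$\xi\in\Xi$ has at least three nonzero entries. The likelihood ratio of one
draw under $P_{b,\sigma}$ with respect to $P_0$ is
\[
 \Lambda_\sigma=1+\rho\sum_{\xi\in\Xi}
 e_q\Bigl(\sum_l\xi_l(a_l-\sigma_{g_l})\Bigr)\ge0.
\]
For $\sigma,\tau\in\ZZ_q^B$ put
$\phi(u)=B^{-1}\sum_ge_q(u(\tau_g-\sigma_g))$ and
$\Theta=\max_{u\ne0}|\phi(u)|$. For any draw $(l,g)$, orthogonality of
characters gives
\[
 \EE_0[\Lambda_\sigma\Lambda_\tau]
 =1+\rho^2\sum_{\xi\in\Xi}e_q(\xi_l(\tau_g-\sigma_g))
   \prod_{l'\ne l}\phi(\xi_{l'})
 \le1+\rho^2q^q\Theta^2.
\]
The bound is uniform in $(l,g)$ and the likelihood ratios are nonnegative, so
it can be iterated over adaptively chosen draws. After $n$ draws, the
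chi-square divergence between the uniform mixture over $\sigma$ and $P_0$
therefore satisfies
\[
 1+\chi^2\le\EE_{\sigma,\tau}\exp(\lambda\Theta^2),\qquad
 \lambda=n\rho^2q^q,
\]
with $\sigma,\tau$ independent and uniform. Hoeffding's inequality for real
and imaginary parts gives $\PP\{\Theta^2>x\}\le4qe^{-Bx/4}$. Integrating,
$\chi^2\le4q\lambda/(B/4-\lambda)$ for $\lambda<B/4$. If
\[
 n\le n_*:=\frac{B}{2000\,q^{q+1}\rho^2},
\]
then $\chi^2\le0.01$, and the total variation distance is at most $0.05$.

\emph{Step 3: conclusion.} Consider an audit as in
Definition~\ref{def:gap}(iii), and suppose that
$\EE_0N_b\le Bn_*/(10A_q)$ for some $b\ge2$. Simulate block $b$ by draws and
generate the other blocks internally. By \eqref{eq:draws} and Markov's
inequality, under $P_0$ the audit accepts within $n_*$ draws with probability
at least $0.65$. By Step~2 it accepts with probability at least $0.6$ under
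some $P_{b,\sigma}$, a contradiction. Summing over the
$M-1\ge K/(3qB)$ blocks $b\ge2$ proves the claim.
\end{proof}

\begin{remark}[The integrality gap cannot be removed]
The excess $\LP-F^\star$ in Theorem~\ref{th:lp} is at most
$1-\gamma_B\le1/e$. With $\rho=1$ and $q$ large, the gap $f_1-f_0$ above is
arbitrarily close to $1/e$. Thus, as $B$ and $K/B$ grow, no valid certificate
with $o(KB)$ labels has a worst-case excess bounded away from $1/e$ from
below.
\end{remark}

%% =====================================================================
\section{The logarithmic factor under adaptive labeling}\label{sec:log}
%% =====================================================================

To gain a factor $\log K$, the hidden selection must be spread over the whole
corpus. The difficulty is that an adaptive audit might gradually concentrate
its labels on that selection. We exclude this by removing the hidden
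fragments one at a time, while tracking the labels spent on those that
remain. The uniform concentration in Step~1 is similar in spirit to the
pool-based testing bounds of \citet{BBBY12}.

\begin{proposition}[Hidden partition]\label{prop:log}
For every $\rho_0\in(0,1)$ there are $m_0,c>0$ with the following property.
If $0<\rho\le\rho_0$ and $m=\lfloor K/B\rfloor\ge\max\{m_0,(B/\rho)^8\}$,
then the gap
\[
 f_0=\gamma_B,\qquad f_1=\gamma_B+\rho(1-\gamma_B)
\]
costs at least $cKB\rho^{-2}\log m$ labels.
\end{proposition}
\begin{proof}
\emph{Construction.} Index the fragments by $(g,a)\in[B]\times[m]$, and put
$p=1/B$. Under $P_0$ all of them are iid Bernoulli$(p)$. Let $\nu$ be the law
on $\{0,1\}^B$ that is a uniformly chosen unit vector with probability $\rho$
and iid Bernoulli$(p)$ otherwise. Its one-dimensional marginals are
Bernoulli$(p)$. For $\sigma\in[m]^B$, let $P_\sigma$ give law $\nu$ to the
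\emph{hidden} fragments $(g,\sigma_g)$, $g\in[B]$, and leave all others
independent Bernoulli$(p)$. The hidden set has coverage $f_1$. The list
$(1,1),\ldots,(1,B)$ contains at most one hidden fragment, so its coverage is
always $\gamma_B$. Under $P_0$ it is greedy and optimal.

Set
\[
 \lambda=\frac\rho{1-\rho},\qquad w=\frac{B\log m}{320\lambda^2},\qquad
 N=\Bigl\lfloor\frac{mBw}{100}\Bigr\rfloor,\qquad \zeta=\frac1{100B^2},
\]
and take $m_0$ so large that $w\ge4$. Consider a deterministic audit that
makes exactly $N$ distinct requests, all among the first $N$ queries. Padding,
renumbering the queries and averaging over internal randomness will extend
the conclusion to the first $N$ requests of any audit.

For $A\subseteq[B]$, let $H_A$ be the following joint law of $\sigma$ and the
array $(X_{i,g,a})_{i\le N}$. The vector $\sigma$ is uniform. In each query,
the coordinates $(g,\sigma_g)$, $g\in A$, follow the corresponding marginal
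of $\nu$, and all others are independent Bernoulli$(p)$. Thus $H=H_{[B]}$ is
the uniform mixture of the $P_\sigma$. For every $h$ we have
$H_{\{h\}}=H_\varnothing$, and under this law the queries follow $P_0$
independently of $\sigma$.

A label with value $x$ on the fragment $(g,\sigma_g)$ adds $p+x$ to the
\emph{load} of group $g$. Let $W_g(t)$ be that load after $t$ requests, and
write $W_A=\sum_{g\in A}W_g$ and $W=W_{[B]}$.

\emph{Step 1: a uniform likelihood estimate.} Prescribe the values of $n$
coordinates, $k$ of them equal to one. The probability of this event under
$\nu$, divided by its probability under independence, is
$\ell(n,k)=1-\rho+\rho\ell_1(n,k)$, where
\[
 \ell_1(n,0)=\frac{1-np}{(1-p)^n},\qquad
 \ell_1(n,1)=(1-p)^{1-n},\qquad \ell_1(n,k)=0\quad(k\ge2).
\]
A \emph{profile} is a family of integers $0\le k_i\le n_i\le B-1$, $i\le N$,
with $\sum_i(pn_i+k_i)\le2w$. Since $\sum_in_i\le2wB$, there are at most
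$(2N+1)^{2wB}$ profiles. For a profile and a fixed group $g$, put
\[
 L_a=\prod_{i\le N}\frac{\ell(n_i+1,k_i+X_{i,g,a})}{\ell(n_i,k_i)},
 \qquad \ov L=\frac1m\sum_{a=1}^mL_a.
\]
Suppose that the entries of group $g$ are iid Bernoulli$(p)$. Each factor of
$L_a$ then has mean one. Write $1+u_i$ for its value when $X_{i,g,a}=1$. Its
variance is $pu_i^2/(1-p)\le2pu_i^2$. We have $\ell\ge1-\rho$, and
$(1-p)^{-n}\le e$ for $n\le B-1$. Hence $|u_i|\le e\lambda pn_i$ if $k_i=0$,
$|u_i|\le e\lambda$ if $k_i=1$, and $u_i=0$ if $k_i\ge2$. In all cases
$u_i^2\le8\lambda^2(pn_i+k_i)$, so
\[
 \EE L_a^2\le\exp(32p\lambda^2w)=m^{1/10}.
\]
The $L_a$ are iid and nonnegative with mean one. The Chernoff method, with
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
\[
 \PP\{\ov L<1-\zeta\}\le\exp(-m^{9/10}\zeta^2/2).
\]
Since $B/\rho\le m^{1/8}$, the right side is at most
$\exp(-m^{2/5}/20000)$. The logarithm of the number of profiles is
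$O(m^{1/4}\log^2m)$, and $\log(1/\zeta)=O(\log m)$, with absolute constants.
For $m_0$ large, a union bound gives
\begin{equation}\label{eq:uniform}
 \PP\{\ov L\ge1-\zeta\text{ for every profile}\}\ge1-\zeta.
\end{equation}

\emph{Step 2: removing one hidden fragment.} Let $g\in A$ and
$A'=A\setminus\{g\}$. Let $T'$ be the first time that $W_{A'}>w$, or $N$ if
there is no such time. Let $\mathscr G$ be generated by
$(\sigma_{g'})_{g'\ne g}$, all entries of group $g$, and the first $T'$
labels. Since the audit is deterministic, an atom of $\mathscr G$ prescribes
$(\sigma_{g'})_{g'\ne g}$ and the values of a fixed set of entries.

On such an atom, let $n_i$ count the prescribed entries of query $i$ at the
fragments $(g',\sigma_{g'})$, $g'\in A'$, and let $k_i$ count the ones among
them. These numbers form a profile, because $W_{A'}(T')\le w+2\le2w$.
Averaging over $\sigma_g$ shows that the probability of the atom under $H_A$,
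divided by its probability under $H_{A'}$, equals $\ov L$ for this profile.
Under $H_{A'}$ the entries of group $g$ are iid. By \eqref{eq:uniform},
\begin{equation}\label{eq:hybrid}
 \sup_{G\in\mathscr G}|H_A(G)-H_{A'}(G)|
 =\EE_{H_{A'}}(1-\ov L)_+\le2\zeta.
\end{equation}

Now fix $h\in[B]$. Let $T\le N$ be a stopping time for the filtration
generated by $\sigma_h$ and the successive labels, and let $E$ be an event of
that filtration determined by time $T$. If $g\ne h$, then
$E\cap\{W_{A'}(T)\le w\}$ belongs to $\mathscr G$, because $T\le T'$ on this
event. Since $W_{A'}\le W_A$, \eqref{eq:hybrid} gives
\[
 H_A(E,\,W_A(T)\le w)\le H_{A'}(E,\,W_{A'}(T)\le w)+2\zeta.
\]
Remove all groups except $h$ in turn, and use $H_{\{h\}}=H_\varnothing$. This
yields
\begin{equation}\label{eq:domination}
 H(E,\,W(T)\le w)\le H_\varnothing(E)+2B\zeta.
\end{equation}

\emph{Step 3: the total load stays small.} Let $T_*$ be the first time that
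$W>w/2$, and let $T_{h,x}$ be the first time that $W_h>x$. Each is set to $N$
if there is no such time. Note that $W(T_*)\le w/2+2\le w$. On
$\{W_h(T_*)>x\}$ we have $T_{h,x}\le T_*$, and therefore $W(T_{h,x})\le w$.
Apply \eqref{eq:domination} with $T=T_{h,x}$ and $E=\{W_h(T_{h,x})>x\}$ to
obtain
\[
 H\{W_h(T_*)>x\}\le H_\varnothing\{W_h(N)>x\}+2B\zeta.
\]
Integrate over $x\in[0,w]$ and sum over $h$. Under $H_\varnothing$ the labels
are independent of $\sigma$, so $\EE_{H_\varnothing}W(N)\le2pN/m$. Hence
\[
 H\{W(N)>w/2\}\le\frac2w\,\EE_HW(T_*)
 \le\frac{4N}{mBw}+4B^2\zeta\le0.08.
\]
Applying \eqref{eq:domination} again, with $T=N$, gives
\begin{equation}\label{eq:tv}
 H(E)\le H_\varnothing(E)+0.1
\end{equation}
for every event $E$ determined by the first $N$ labels.

Finally, suppose that an audit as in Definition~\ref{def:gap}(iii) uses at
most $N/10$ labels in expectation under $P_0$. Let $E$ be the event that it
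has not accepted within $N$ labels. Then $H_\varnothing(E)\le0.35$ and
$H(E)\ge3/4$, contrary to \eqref{eq:tv}. The claim follows because $N$ is of
order $mB^2\lambda^{-2}\log m$, and $mB\ge K/2$.
\end{proof}

%% =====================================================================
\section{The certification threshold}\label{sec:threshold}
%% =====================================================================

The benchmark for the lower bounds is exhaustive labeling. Label all $K$
fragments on $n$ queries, and let $\wh F$ be the empirical coverage. By
Hoeffding's inequality and a union bound, as in
\citet[Proposition~2]{Serdyukova26}, a sample of size
$n=O(\eps^{-2}\{B\log(eK/B)+\log(1/\alpha)\})$ gives
$\max_{|S|\le B}|\wh F(S)-F(S)|\le\eps/4$ with probability at least
$1-\alpha$. Accept when $\wh F(\wh S)\ge\gamma\max_{|S|\le B}\wh F(S)-\eps/2$.
This shows that, for every $\gamma$,
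\begin{equation}\label{eq:exhaustive}
 N^\star(\gamma,\eps,\alpha)\le CK\eps^{-2}\{B\log(K/B)+\log(1/\alpha)\}.
\end{equation}

\begin{theorem}[Sharp threshold]\label{th:threshold}
Fix $0<\eps<\gamma\le1$, $0<\alpha\le1/4$ and $0<\delta<1/2$. There are
constants $c,C>0$, depending only on these parameters, such that the
following hold for all $2\le B\le K/2$, with
$N^\star=N^\star(\gamma,\eps,\alpha)$.
\begin{itemize}
\item[(a)] If $\gamma-\eps\le\gamma_B-\delta$, then $K/4\le N^\star\le CK$.
\item[(b)] If $\gamma-\eps\ge\gamma_B+\delta$ and $K\ge CB$, then
$cKB\le N^\star\le CKB\log(K/B)$.
\item[(c)] If in (b) also $K\ge B^{10}$, then
$cKB\log K\le N^\star\le CKB\log K$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Put $\eps'=\min(\eps,\delta)$. The inequality
$\gamma f-\eps\le\gamma_Bf-\eps'$ holds at $f=0$ and $f=1$, hence on $[0,1]$.
The audit of Theorem~\ref{th:greedy} at accuracy $\eps'$ is therefore valid
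for $(\gamma,\eps)$, and it has power against every greedy list.

For the lower bound, let $P_0$ make every fragment irrelevant. The power
condition applies under $P_0$. If instead a single fragment $j\notin\wh S$ is
always relevant, the validity condition applies. The two runs agree until $j$
is labeled. Under $P_0$, each of these $K-B$ fragments is therefore labeled
with probability at least $1-2\alpha\ge1/2$.

(b) The upper bounds here and in (c) follow from \eqref{eq:exhaustive}.
Choose a prime $q\ge3$ with $\gamma_q+1/q<1-1/e+\delta$, and apply
Proposition~\ref{prop:blocks} with $\rho=1$. The power condition applies
under $P_0$. Under each alternative,
\[
 \gamma F^\star-\eps\ge\gamma-\eps-1/q>\gamma_q=F(\wh S),
\]
so the validity condition applies.

(c) Apply Proposition~\ref{prop:log} with $\rho=\rho_0=1-\delta$. We have
$m\ge K^{9/10}/2$ and $B^8\le K^{4/5}$, so its hypothesis holds once $C$ is
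large. Under each alternative $F^\star>1-\delta$, and thus
$\gamma F^\star-\eps>\gamma-\eps-\delta\ge\gamma_B=F(\wh S)$.
\end{proof}

\begin{theorem}[Label complexity of additive regret]\label{th:regret}
There are absolute constants $c,C,\eps_0>0$ such that, for
$0<\eps\le\eps_0$ and $K\ge6B$,
\[
 c\,\frac{KB}{\eps^2}\le N^\star(1,\eps,1/4)
 \le C\,\frac{KB\log(K/B)}{\eps^2}.
\]
If $K\ge(B/\eps)^{10}$, then also
$N^\star(1,\eps,1/4)\ge cKB\eps^{-2}\log(K/B)$.
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:exhaustive}. For the first lower bound, apply
Proposition~\ref{prop:blocks} with $q=3$ and $\rho=27\eps$. Then
$f_1-f_0=\rho(7/9-19/27)=2\eps$. For the second, apply
Proposition~\ref{prop:log} with $\rho=8\eps$ and $\rho_0=1/2$. Then
$f_1-f_0\ge2\eps$, and $m\ge(B/\eps)^9$ satisfies the hypothesis once
$\eps_0$ is small.
\end{proof}

The following elementary bound confirms that the savings below the threshold
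are specific to certification.

\begin{proposition}[Cost of selection]\label{prop:selection}
Let $m=\lfloor K/B\rfloor$. For every procedure that uses at most $N\ge1$
labels and returns a set $S$ with $|S|\le B$, there is a law with
$F^\star=\gamma_B$ and
\[
 \EE F(S)\le2\sqrt{\frac{N}{mB^2}}+\frac2{\sqrt m}.
\]
In particular, attaining any fixed positive ratio in expectation takes
$\Omega(KB)$ labels once $K/B$ is large enough.
\end{proposition}
\begin{proof}
Index the fragments by $[B]\times[m]$ and draw $\sigma\in[m]^B$ uniformly.
Let the hidden fragments $(g,\sigma_g)$ be iid Bernoulli$(1/B)$, and let all
others be irrelevant. Then $BF(S)$ is at most the number of hidden fragments
in $S$. Put $n=\sqrt{Nm}$. Call a group \emph{ordinary} if it receives at most
$n$ labels and contains at most $\sqrt m$ members of $S$. At most
$N/n+B/\sqrt m$ groups are not ordinary.

Fix $g$ and couple the run with one in which all of group $g$ is irrelevant.
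The latter run is independent of $\sigma_g$. The two runs diverge within the
first $n$ labels in group $g$ with probability at most $n/(mB)$. If they do
not, and $g$ is ordinary, then they coincide. Hence $g$ is ordinary and
$(g,\sigma_g)\in S$ with probability at most $n/(mB)+1/\sqrt m$. Summing over
groups gives the bound on average over $\sigma$, and so for some $\sigma$.
\end{proof}

\begin{remark}[Scope and remaining gaps]
The lower bounds are worst-case statements about queries that carry no side
information on their individual labels. Observable strata do not improve the
worst case, since they may be independent of relevance. Accurate predictions
of individual audit labels are outside the model. The upper bounds count the
labels of the audit, not those of the pilot. We have not determined whether
the factor $\log(K/B)$ is necessary above the threshold when $K<B^{10}$, or
the complexity on the critical line $\gamma-\eps=\gamma_B$. The exponent of
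$\eps$ in Theorem~\ref{th:lp} is not claimed to be optimal.
\end{remark}

\end{document}
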